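# Instability without multiplicity: two-population replicator dynamics in anti-correlated random matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics in Gaussian $N\times N$ bi-matrix games with payoff correlation $-1<\Gamma<0$ and positive co-operation pressures. For payoff matrices of equal variance, statistical mechanics predicts a single transition, at which the dynamics becomes unstable and Nash equilibria proliferate. We prove that the two events can separate when the payoff scales $\sigma_x,\sigma_y$ differ. For every such $\Gamma$ there are parameters at which, with high probability, the game has exactly one equilibrium, this equilibrium has of order $N$ unstable directions, and almost no trajectory converges. In the limit $N\to\infty$ followed by $\Gamma\to-1$ we locate both transitions. At equal pressures, the number of equilibria changes from one (with high probability) to exponentially many (on average) at pressure $(1+\Gamma)/(2\sqrt2)$ times the *harmonic* mean of $\sigma_x$ and $\sigma_y$. Local stability is lost at the same multiple of their *geometric* mean.

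## 1. Introduction

Under replicator equations (RE), a strategy spreads whenever it earns more than the population average [1]. If a trajectory with all strategies present converges, its limit is a Nash equilibrium (NE). In large random games convergence often fails, and it is natural to attribute this to the presence of very many NE.

Galla [2] made this connection quantitative for two populations, building on work on random replicators [3] and on counts of NE [4,5]. By non-rigorous methods he found that the fixed point of the RE becomes unstable at the co-operation pressure $u_c=(1+\Gamma)/(2\sqrt2)$, and that the annealed entropy of NE becomes positive at the same point. Similar coincidences have been found in neural networks [6], Gaussian vector fields [7] and Lotka–Volterra systems [8]. The stability criterion of [2] tests the response at zero frequency, as do those now used for consumer–resource models [9,10].

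It is known that a stable point can coexist with exponentially many other equilibria [11]. We are concerned with the opposite discrepancy. That stability can depend on speeds of adjustment is classical [12], and oscillatory modes occur in linear predator–prey networks [13]. Here, however, the Jacobian is selected by the game, and uniqueness must be proved without the monotonicity assumed in rigorous work such as [14], since monotonicity would force stability.

In this paper we keep a parameter which is normalised to one in [2]: the ratio of the two players' payoff scales, or *stakes*. A common rescaling of payoffs does not remove it. For $-1<\Gamma<0$ and positive pressures we prove three results.

1. A frequency-dependent criterion guarantees that *every* NE is unstable (Theorem 1).
2. For every such $\Gamma$, a large pressure and sufficiently unequal stakes give a unique but unstable NE, although the criterion of [2] predicts stability (Theorem 2).
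3. To leading order as $\Gamma\to-1$, both phase boundaries are explicit (Theorem 3). At equal pressures they are
$$u_{\rm st}=\frac{1+\Gamma}{2\sqrt2}\,\frac{2\sigma_x\sigma_y}{\sigma_x+\sigma_y},\qquad u_{\rm dyn}=\frac{1+\Gamma}{2\sqrt2}\,\sqrt{\sigma_x\sigma_y}.$$

These two values agree only at equal stakes, where they confirm [2]. As in [2], exponential multiplicity refers to the mean number of NE. Stability always means local stability.

## 2. Model definitions

Write $\langle v,w\rangle=N^{-1}\sum_i\bar v_iw_i$ and $\|v\|^2=\langle v,v\rangle$. Matrices carry the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. Strategies lie in $\Sigma=\{x\ge0:\langle\mathbf 1,x\rangle=1\}$. We denote the supports of $x,y$ by $S,T$, and put $q_x=\|x\|^2$ and $\phi_x=|S|/N$. Formulae given for $x$ have the obvious counterparts for $y$.

The pairs $(A_{ij},B_{ji})$ are independent centred Gaussians with variances $1/N$ and covariance $\Gamma/N$. For stakes $\sigma_x,\sigma_y>0$ and pressures $u_x,u_y>0$, the RE are
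$$\begin{aligned}\dot x_i&=x_i[\nu^x_i-\langle x,\nu^x\rangle],&\nu^x&=\sigma_xAy-2u_xx,\\ \dot y_j&=y_j[\nu^y_j-\langle y,\nu^y\rangle],&\nu^y&=\sigma_yBx-2u_yy.\end{aligned}\tag{1}$$
The model of [2] has $\sigma_x=\sigma_y=1$. Throughout, $-1<\Gamma<0$ and
$$\gamma=-\Gamma,\quad\epsilon=1-\gamma,\quad\delta=\sqrt{1-\gamma^2},\quad a=2u_x/\sigma_x,\quad b=2u_y/\sigma_y .$$
Thus $B=-\gamma A^T+\delta W$, where $W$ is an independent copy of $A$.

An NE is a pair $(x,y)\in\Sigma^2$ satisfying, for some $\kappa_x,\kappa_y$,
$$Ay-ax\le\kappa_x\mathbf 1,\qquad Bx-by\le\kappa_y\mathbf 1,\tag{2}$$
with equality on $S$ and $T$ respectively. Equivalently, it is a fixed point of the best-response map $(x,y)\mapsto({\rm pr}(Ay/a),{\rm pr}(Bx/b))$, where pr is the Euclidean projection onto $\Sigma$. By Bulinskaya's lemma [15], almost surely all NE are non-degenerate and (2) is strict off the supports. Their number $\mathcal N\ge1$ is then finite.

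The abbreviation *whp* means with probability tending to one as $N\to\infty$ at fixed parameters. Constants $c,C>0$ do not depend on $N$, which is always taken large. An NE is *stable* if all eigenvalues of the linearised RE have negative real part. We call the model *extensively unstable* if, for some $c>0$, whp every NE has at least $cN$ eigenvalues with positive real part. In that case, whp, the trajectory from almost every initial condition has no limit. Indeed, a limit would be one of finitely many NE, and each attracts a null set by the centre-stable manifold theorem.

Let $Z$ be standard Gaussian and $g_n(\Delta)=\mathbb E[(\Delta+Z)^n;\Delta+Z>0]$. A *state* is a solution, with $\chi_x,\chi_y,q_x,q_y>0$, of the fixed-point equations of [2]:
$$m_x=a+\gamma\chi_y,\quad\chi_xm_x=g_0(\Delta_x),\quad m_x=\sqrt{q_y}\,g_1(\Delta_x),\quad q_xm_x^2=q_y\,g_2(\Delta_x),\tag{3}$$
and their counterparts. A state predicts that the entries of $x$ are distributed as $X=(\Delta_x+Z)_+/g_1(\Delta_x)$, with $\phi_x=g_0(\Delta_x)$ and $\kappa_x=-\sqrt{q_y}\Delta_x$.

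Given random variables with ${\rm Re}\,\Lambda_x\ge a$ and ${\rm Re}\,\Lambda_y\ge b$, the value $\infty$ being allowed, the *response equations* are
$$\psi_x=(\Lambda_x+\gamma\chi_y)^{-1},\qquad\chi_x=\mathbb E\psi_x,\qquad r_x:={\rm Re}\,\chi_x\ge0.\tag{4}$$
We set $\theta_x=\mathbb E|\psi_x|^2$ and $\Theta=\theta_x\theta_y$. For a state and ${\rm Re}\,\lambda\ge0$, take $\Lambda_x=a+\lambda/(\sigma_xX)$ when $X>0$, and $\Lambda_x=\infty$ otherwise. This defines $\chi(\lambda)$, $\Theta(\lambda)$ and
$$\Theta^*=\sup_{{\rm Re}\,\lambda\ge0}\Theta(\lambda).$$
The stability condition of [2] is $\Theta(0)=(\chi_x\chi_y)^2/(\phi_x\phi_y)<1$.

## 3. Dynamics: response at finite frequency

### 3.1 The mean-field response

**Lemma 1.** *Equations (4) have a unique solution, and $\gamma^2\Theta\le1-c$. A pair with non-negative real parts which solves them up to a small error $t$ lies within $Ct$ of the solution. The constants depend only on $a,b,\gamma$.*

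*Proof.* Brouwer's theorem gives existence. Taking real parts gives $r_x\ge\theta_x(a+\gamma r_y)$. Multiply this by its counterpart and use $r_x\le1/a$ and $r_y\le1/b$. This yields $\gamma^2\Theta\le1-c$, also for approximate solutions. For two approximate solutions, Cauchy–Schwarz gives $|\chi_x-\chi_x'|\le\gamma\sqrt{\theta_x\theta_x'}\,|\chi_y-\chi_y'|+2t$. Combining this with its counterpart completes the proof. ∎

Hence $\chi(\lambda)$ is continuous on the closed half-plane, analytic inside, and vanishes at infinity. With $X,Y$ independent, $\Theta=\mathbb E|\psi_x\psi_y|^2$ is subharmonic. So $\Theta^*$ is attained on the imaginary axis, where
$$1/\Theta=(\gamma+a/r_y)(\gamma+b/r_x).\tag{5}$$

**Lemma 2.**

1. *States exist. For $0<\gamma_0\le\gamma\le1$ and $0\le a,b\le C$ they form a compact set.*
2. *If $b$ exceeds a constant depending only on $\gamma$, every state has $\Theta(0)<1$.*
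3. *For small $a,b,\epsilon\ge0$ the state is unique. It has $\Delta_x,\Delta_y=O(a+b+\epsilon)$, and $\chi_x,\chi_y\to1/\sqrt2$ as $a,b,\epsilon\to0$.*
4. *If $0<a=b<\epsilon/\sqrt2$, every state has $\Theta(0)>1$.*

*Proof.* The functions $\phi=g_0$, $n=\sqrt{g_2}$ and $\ell=g_1/n\le1$ are increasing, and $\phi/n$ is bounded. The function $v=g_2/g_0=1+\Delta g_1/g_0$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. Equations (3) reduce to
$$a=\frac{\ell_x}{\ell_y}\Big(n_x-\gamma\frac{\phi_y}{n_y}\Big),\qquad b=\frac{\ell_y}{\ell_x}\Big(n_y-\gamma\frac{\phi_x}{n_x}\Big),\tag{6}$$
and $\Theta(0)=1/(v_xv_y)$. Since $a,b\ge0$, we have $n_xn_y\ge\gamma\max(\phi_x,\phi_y)$, and so $v_xv_y\ge\gamma^2$.

Thus $\Delta_x\to-\infty$ forces $\Delta_y\to\infty$ and $b\ge\ell_yn_y(1-\phi_x/\phi_y)\to\infty$. Also $\Delta_x\to\infty$ forces $a\to\infty$. This proves compactness.

At $a=b=\epsilon=0$ we get $\phi_x=\phi_y=n_xn_y$, whence $\Delta_x=\Delta_y=0$. The Jacobian matrix of (6) there is $\pi^{-1/2}$ times the identity. This gives part 3, and homotopy invariance of the degree gives existence in general.

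If $\Theta(0)\ge1$, then $\min(\phi_x,\phi_y)\ge\gamma^2\max(\phi_x,\phi_y)$. Together with $v_xv_y\ge\gamma^2$, this bounds both $\Delta$'s below. Then $v_xv_y\le1$ bounds them above. Hence $b$ is bounded, proving part 2.

If $a=b$, monotonicity in (6) gives $\Delta_x=\Delta_y$. A non-negative common value would give $a\ge\epsilon n\ge\epsilon/\sqrt2$. This proves part 4. ∎

Put $\tau=\sqrt{\sigma_x/\sigma_y}$ and $\lambda=z\sqrt{\sigma_x\sigma_y}$. Dividing $\psi_x$ by $\tau$ and multiplying $\psi_y$ by $\tau$ leaves $\Theta$ unchanged. It turns (4) into the same equations with
$$\Lambda_x=\tilde a+z/X,\quad\Lambda_y=\tilde b+z/Y,\qquad(\tilde a,\tilde b)=(2u_x,2u_y)/\sqrt{\sigma_x\sigma_y}.$$
The next two proofs use these rescaled equations.

**Lemma 3.** *Fix $\Gamma,u_x,u_y,\sigma_y$. For large $\sigma_x$, every state has $\Theta^*>1$.*

*Proof.* Suppose not. Lemma 2 and the bound $|\psi_x|\le X/{\rm Re}\,z$ let us pass to a limit along a sequence $\sigma_x\to\infty$. We obtain an analytic solution on $\eta={\rm Re}\,z>0$ with $\tilde a=\tilde b=0$ and $\Theta\le1$.

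Let $t_x=\mathbb E[|\psi_x|^2/X;X>0]$. Then $r_x=\eta t_x+\gamma\theta_xr_y$. The identity $z\psi_x/X=1-\gamma\chi_y\psi_x$ and the bound $|\chi_y|\le\sqrt{\theta_y}$ give $|z|t_x\le2\sqrt{\theta_x}$. Therefore
$$\delta^2r_x\le(1-\gamma^2\Theta)r_x=\eta(t_x+\gamma\theta_xt_y)\le4\eta\sqrt{\theta_x}/|z| .$$
Since $\gamma\theta_xr_y\le r_x$, it follows that $r_xr_y\le C\eta^2/|z|^2$.

The positive harmonic function $r_y$ is at least $c\eta/(1+|z|^2)$. So $r_x$ vanishes on the imaginary axis away from $0$. As $z\chi_x\to\mathbb EX=1$ along the positive real axis, the Herglotz representation gives $\chi_x=1/z$. This is impossible, because $|\psi_x|<X/z$ for real $z>0$ and $X>0$. ∎

The *near-zero-sum scaling* fixes $\sigma_x,\sigma_y,\hat u_x,\hat u_y>0$ and takes $u_x=\epsilon\hat u_x$, $u_y=\epsilon\hat u_y$. Define
$$p_{\rm st}=\sqrt2\Big(\frac{\hat u_x}{\sigma_x}+\frac{\hat u_y}{\sigma_y}\Big),\qquad p_{\rm dyn}=\sqrt2\,\frac{\hat u_x+\hat u_y}{\sqrt{\sigma_x\sigma_y}}.\tag{7}$$

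**Lemma 4.** *In this scaling, for small $\epsilon$: $\Theta(0)>1$ if $p_{\rm st}<1$; $\Theta^*>1$ if $p_{\rm dyn}<1$; and $\Theta^*<1$ if $p_{\rm st},p_{\rm dyn}>1$.*

*Proof.* Lemma 2 and (5) give $1/\Theta(0)=1+2\epsilon(p_{\rm st}-1)+o(\epsilon)$, which is the first claim.

As $\epsilon\to0$, both $X$ and $Y$ tend in law to $X_0=\sqrt{2\pi}Z_+$. For small real $\omega\ne0$, Rouché's theorem gives a root of $\chi=\mathbb E[X_0/(i\omega+\chi X_0)]$ close to $1/\sqrt2$. The pair $(\chi,\chi)$ solves the limiting response equations. It is non-degenerate, since $|\mathbb E\psi^2|<\mathbb E|\psi|^2=1$. It therefore continues to small $\epsilon>0$, and (5) gives
$$1/\Theta=1-2\epsilon+\sqrt2\,\epsilon\,p_{\rm dyn}/{\rm Re}\,\chi+o(\epsilon).$$
Choosing $\omega$ small proves the second claim.

For the third, write $\tilde a=\sqrt2\epsilon\alpha$, $\tilde b=\sqrt2\epsilon\beta$ and $a-b=\sqrt2\epsilon d$. Then $\alpha+\beta=p_{\rm dyn}$ and $d^2+4\alpha\beta=p_{\rm st}^2$. Suppose that $\Theta\ge1$ at $z=i\omega_\epsilon$ along a sequence $\epsilon\to0$. By (5), $r_x$ and $r_y$ are bounded below. Since $|\psi_x|\le1/r_y$, the $\chi$'s are bounded. So is $\omega_\epsilon$, for otherwise dominated convergence would give $\chi_x\to0$. Passing to a limit, we find
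$$\alpha/r_y+\beta/r_x\le\sqrt2.\tag{8}$$

*Case $\omega_\epsilon\to\omega\ne0$.* Using the same $X_0$ in both equations gives $\chi_x-\chi_y=(\chi_x-\chi_y)\mathbb E[\psi_x\psi_y]$. Here $\Theta=1$, and Cauchy–Schwarz is strict, since equality would require $\chi_y=-\bar\chi_x$. Hence $\chi_x=\chi_y$. Also $r_xr_y\le1/2$, so (8) gives $p_{\rm dyn}\le1$.

*Case $\omega_\epsilon\to0$.* We use the identity
$$\chi_x(\tilde a+\gamma\chi_y)+\mathbb E[z\psi_x/X;X>0]=\phi_x .$$
In the limit $\chi_x\chi_y=1/2$, so write $\chi_y=v/\sqrt2$ and $\chi_x=1/(\sqrt2v)$. If $\varrho_0$ is the density of $X_0$ at $0^+$, the expectation above equals
$$(1+o(1))\,i\epsilon\Omega/v,\qquad\Omega=\sqrt2\varrho_0\,\omega_\epsilon\log(1/|\omega_\epsilon|)/\epsilon .$$
By (3), $\phi_x-\phi_y=\epsilon d+o(\epsilon)$. Subtracting the counterpart identity therefore gives
$$(\alpha+i\Omega)/v-(\beta+i\Omega)v=d+o(1+|\Omega|).$$

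If $|\Omega|\to\infty$, then $v=1$, and again $p_{\rm dyn}\le1$. Otherwise let $\Omega$ converge, and put $P=(\alpha+i\Omega)/v$ and $P'=(\beta+i\Omega)v$. Since $P-P'=d$ is real,
$$\rho:={\rm Re}(P+P')=\alpha/{\rm Re}\,v+\beta/{\rm Re}\,v^{-1},$$
and $0<\rho\le1$ by (8). Moreover $(P+P')^2=p_{\rm st}^2-4\Omega^2+4i\Omega p_{\rm dyn}$. Separating real and imaginary parts yields
$$\rho^2-p_{\rm st}^2=4\Omega^2(p_{\rm dyn}^2/\rho^2-1).$$
If $p_{\rm st},p_{\rm dyn}>1$, the left side is negative and the right side is not. ∎

### 3.2 The linearised equations

On $\mathbb C^S\oplus\mathbb C^T$ define
$$M=\begin{pmatrix}0&A\\B&0\end{pmatrix},\quad M_0=\begin{pmatrix}0&A\\-\gamma A^T&0\end{pmatrix},\quad\Lambda(\lambda)={\rm diag}\Big(a+\frac\lambda{\sigma_xx_i},\,b+\frac\lambda{\sigma_yy_j}\Big).$$
Let $V=\mathbf 1_S^\perp\oplus\mathbf 1_T^\perp$. Let $H(\lambda)$ and $H_0(\lambda)$ be the compressions of $\Lambda-M$ and $\Lambda-M_0$ to $V$.

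At an NE, the eigenvalues transverse to its face are negative. The Jacobian $J$ along the face satisfies $\lambda-J=\mathcal PH(\lambda)$. Here $\mathcal P$ has blocks $\sigma_x({\rm diag}\,x-xx^T/N)$ and its counterpart, and is positive definite on $V$.

The matrix ${\rm diag}(\gamma,1)M_0$ is antisymmetric. Hence $G=(\Lambda-M_0)^{-1}$ and $H_0^{-1}$ have norm at most $C$, for all $A$ and all ${\rm Re}\,\lambda\ge0$. Extend $H_0^{-1}$ by zero on $V^\perp$, and let $K$ be its $S\times T$ block. Then $K-G_{ST}$ has rank at most two, and
$$f(\lambda):=\frac{\det H(\lambda)}{\det H_0(\lambda)}=\det(1-\delta W_{TS}K(\lambda)).\tag{9}$$
The zeros of $f$ in the right half-plane are the unstable eigenvalues. When $\|A\|\le C$, Schur complements show that $\det H_0(0)$ and $\det(\Lambda(0)-M_0)$ agree up to bounded factors.

The next lemma is a deterministic equivalent of standard type [16].

**Lemma 5.** *Fix $S,T$ and a diagonal $\Lambda$ with real part at least $a$ on $S$ and at least $b$ on $T$. Solve (4) for the empirical laws of its entries, with value $\infty$ off the supports. Let $t>0$. For unit vectors $v,v'$, we have $|\langle v,(G-{\rm diag}\,\psi)v'\rangle|\le t$ except with probability $e^{-cN}$. Except with probability $e^{-cN^2}$,*
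$$\Big|\frac{{\rm tr}\,G_{SS}}N-\chi_x\Big|\le t,\qquad\Big|\frac{\|G_{ST}\|_F^2}N-\frac\Theta{1-\gamma^2\Theta}\Big|\le t.\tag{10}$$

*Proof.* Since $G$ is bounded, Gaussian concentration gives these rates, and only the means need computing. We have $\partial G/\partial A_{ij}=G(e_ie_j^T-\gamma e_je_i^T)G$. Integration by parts in $(\Lambda-M_0)G=1$ gives
$$\Big[\Lambda+\frac\gamma N{\rm diag}(\mathbb E\,{\rm tr}\,G_{TT},\ \mathbb E\,{\rm tr}\,G_{SS})\Big]\mathbb EG=1+o(1)$$
in operator norm. Both traces have non-negative real part, so Lemma 1 gives $\mathbb EG={\rm diag}\,\psi+o(1)$.

Fix $k\in T$, and put $U_S=\sum_{i\in S}\mathbb E|G_{ik}|^2$ and $U_T=\sum_{j\in T}\mathbb E|G_{jk}|^2$. Multiply entry $(i,k)$ of the same identity by $\psi_i\bar G_{ik}$, integrate by parts, and sum over $i$ in either support. The result is
$$U_S=\theta_xU_T+o(1),\qquad U_T=|\psi_k|^2+\gamma^2\theta_yU_S+o(1).$$
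Solving for $U_S$ and summing over $k$ gives (10). ∎

Thus $\delta^2\|G_{ST}\|_F^2/N$ lies asymptotically on the same side of $1$ as $\Theta$. The next lemma shows why this matters. Its first part uses orthogonality of minors as in [17], and its second uses row distances as in [18].

**Lemma 6.** *Let $K,Z$ be deterministic complex $N\times N$ matrices, $D=\det(Z-WK)$ and $t>0$.*

1. $\mathbb E|D|^2=\int_0^\infty Ne^{-Ns}\det(Z^*Z+sK^*K)\,ds$.
2. $\mathbb P(|D|^2<e^{-tN}\mathbb E|D|^2)\le e^{-cN}$, *with $c$ depending only on $t$.*
3. *Suppose $\|K\|\le C$ and $\|K\|_F^2\le(1-c)N$, and let $v,v'$ be unit vectors. Except with probability $e^{-c'N}$, we have $\|(1-WK)^{-1}\|\le C'$ and $|\langle v,(1-WK)^{-1}Wv'\rangle|\le t$.*

Smaller matrices are covered by padding $K$ with zeros and $Z$ with the identity.

*Proof.* (1) The $k\times k$ minors of $W$ have second moment $k!N^{-k}=\int Ne^{-Ns}s^k\,ds$, and distinct minors are orthogonal. Cauchy–Binet gives the formula for $Z=1$. The general case follows by replacing $K$ with $KZ^{-1}$, and by continuity.

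(2) By approximation we may take $K$ invertible, and consider $\det U$ with $U=ZK^{-1}-W$. Put $D_\eta=\det(UU^*+\eta^2)$. Then $\log D_\eta$ is $1/\eta$-Lipschitz in the standard Gaussians $\sqrt NW_{ij}$. Hence, except with probability $e^{-cN^2}$,
$$D_\eta\ge e^{-tN/2}\,\mathbb ED_\eta\ge e^{-tN/2}\,\mathbb E|\det U|^2 .$$
Expanding in principal minors gives
$$\frac{D_\eta}{|\det U|^2}=\sum_I\eta^{2|I|}\prod_{j=1}^{|I|}d_{I,j}^{-2}.$$
Here the rows in $I$ are revealed last, and $d_{I,j}$ is the distance from a fresh row to a subspace of complex codimension $j$.

Let $P$ project onto the orthogonal complement of that subspace. Its entrywise real part lies between $0$ and $1$ and has trace $j$. So, conditionally on the earlier rows,
$$\mathbb Ee^{-sd_{I,j}^2}\le\det(1+2s\,{\rm Re}P/N)^{-1/2}\le(1+2s/N)^{-j/2}.$$
It follows that $\mathbb Ed_{I,j}^{-1/2}\le C(N/j)^{1/4}$. Consequently
$$\mathbb E\Big(\frac{D_\eta}{|\det U|^2}\Big)^{1/4}\le\sum_{k=0}^N\big[C\sqrt\eta\,(N/k)^{5/4}\big]^k\le(N+1)e^{C\eta^{2/5}N}.$$
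Choose $\eta$ small and apply Markov's inequality.

(3) We use Theorem 2.1 of [19]. It concerns a self-adjoint $d\times d$ matrix $U=U_0+\sum\xi_iU_i$ with independent standard Gaussians $\xi_i$. Put $\sigma^2=\|\sum U_i^2\|$ and $\mathsf v^2=\|{\rm Cov}(U)\|$. With probability at least $1-e^{-s^2}$, the spectrum of $U$ lies within $C[\sqrt{\sigma\mathsf v}(\log d)^{3/4}+\mathsf vs]$ of that of the operator obtained by replacing the $\xi_i$ with free semicircular variables.

The self-adjoint dilation of $1-WK$ has $\sigma\le C$ and $\mathsf v\le CN^{-1/2}$. It therefore suffices to bound the inverse in the free model. In terms of free creation operators $\ell_{ij}$, the matrix $W$ becomes $L_1+L_2^*$, where
$$L_1=N^{-1/2}\sum e_{ij}\otimes\ell_{ij},\qquad L_2=N^{-1/2}\sum e_{ji}\otimes\ell_{ij}.$$
For any matrix $P$ we have $L_k^*PL_k={\rm tr}P/N$ and $L_2^*PL_1=P^T/N$. Hence
$$1-(L_1+L_2^*)K=(1-L_2^*K)(1-L_1K)-K^TK/N .$$
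The $n$th powers of $L_1K$ and $L_2^*K$ have norm at most $C(1-c)^{n/2}$, so both factors have bounded inverses. This proves the norm bound.

Apply it to $zK$, for $z$ in a fine net of a disc of radius slightly above one. Cauchy's estimate then shows that $\|(WK)^n\|$ decays geometrically. Integration by parts gives $\|\mathbb E(WK)^nW\|=O(1/N)$ for each fixed $n$. Concentration on $\{\|W\|\le3\}$, applied to finitely many terms of the series, completes the proof. ∎

### 3.3 Estimates valid for all equilibria

Define
$$F(R;a,b)=\phi_x\log(a+\gamma R_y)+\phi_y\log(b+\gamma R_x)-\gamma R_xR_y .$$
Let $L(a,b)$ be its value at the critical point $R=\chi$ given by (4) for the constant diagonal $(a,b)$ on $S,T$.

There is an event $\mathcal G$, holding whp, with the following properties.

* The matrices $A,B,W$ have norm at most $3$. For fixed $\rho$, their $\rho N\times\rho N$ submatrices have norm at most $C\sqrt{\rho\log(e/\rho)}$.
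* Uniformly in $S,T,\Lambda$, (10) holds with $t=o(1)$, and ${\rm tr}(W_{TS}G_{ST})^n=o(N)$ for each fixed $n\ge1$.
* Uniformly in $S,T$, and locally uniformly in $a',b'>0$,
$$N^{-1}\log\det({\rm diag}(a',b')-M_0)=L(a',b')+o(1).\tag{11}$$

The first property is standard. For the second, write $G=(1-EM_0)^{-1}E$, where $E=\Lambda^{-1}$ is extended by zero. The identity
$$G-G'=(1+GM_0)(E-E')(1+M_0G')$$
shows that a net of $e^{O(N)}$ diagonals $E$ suffices, while the deviations have probability $e^{-cN^2}$. For the traces involving $W$, concentration is applied on $\{\|W\|\le3\}$, and the means are $O(1)$ by integration by parts. Finally, both sides of (11) have derivative $\chi_x+o(1)$ in $a'$, and both equal $\phi_x\log a'+\phi_y\log b'+O(1/a')$ for large $a'$.

Put $\Upsilon_\lambda=\prod_{i\in S}(1+\lambda/x_i)\prod_{j\in T}(1+\lambda/y_j)$.

**Lemma 7.** *On $\mathcal G$ we have $|f|\le e^{CN}$ in the closed right half-plane, and the zeros of $f$ there satisfy $|\lambda|<\lambda_1$ for a constant $\lambda_1$. For $t>0$ and compact $\mathcal K\subset\{{\rm Re}\,\lambda>0\}$ there is $\vartheta>0$ such that, on $\mathcal G$, every NE with at most $\vartheta N$ unstable eigenvalues satisfies*
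$$|f(\lambda)|\le e^{tN}\quad(\lambda\in\mathcal K),\qquad|f(0)|\le e^{tN}\Upsilon_{C\lambda}\quad(\lambda\in\mathcal K\cap\mathbb R).$$
*The constant $C$ does not depend on $t$ or $\mathcal K$.*

*Proof.* The first bound follows from (9). At most $\rho N$ entries of $x$, and of $y$, exceed $1/\rho$. Take $\rho$ small and then $|\lambda|\ge\lambda_1$ large. The submatrix bound gives $\||\Lambda|^{-1/2}M'|\Lambda|^{-1/2}\|\le1/10$ for $M'=M_0$ and for $M'=M-M_0$.

Also ${\rm Re}(e^{-i\arg\lambda/2}\Lambda)\ge|\Lambda|/\sqrt2$. Hence $\||\Lambda|^{1/2}H_0^{-1}|\Lambda|^{1/2}\|\le2$, and $\delta W_{TS}K$ has spectral radius at most $1/5$. So $f\ne0$ in this region, and expanding the logarithm in traces gives $\log|f|=o(N)$ there.

Let $\lambda_j'$ be the unstable eigenvalues, and set $\tilde f=f\prod_j(\lambda+\bar\lambda_j')/(\lambda-\lambda_j')$. Then $|\tilde f|\ge|f|$ in the half-plane, with equality on its boundary. The function $N^{-1}\log|\tilde f|$ is harmonic and bounded above by $C$. It is $O(\vartheta)+o(1)$ on the disc $|\lambda-3\lambda_1|\le\lambda_1$. By Harnack's theorem and unique continuation, it tends to zero locally uniformly as $\vartheta\to0$ and $N\to\infty$. This proves the first displayed bound.

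A polynomial without zeros in the right half-plane has non-decreasing modulus along the positive real axis. Apply this to $\tilde f\det H_0$. For $\lambda>0$ it gives
$$|f(0)|\le|\tilde f(\lambda)|\,|\det H_0(\lambda)/\det H_0(0)| .$$
Weyl's inequalities and $\|H_0(0)^{-1}\|\le C$ bound the last ratio by $\Upsilon_{C\lambda}$. ∎

## 4. Statics: a priori bounds and uniqueness at large pressure

Put $l(q)=\sqrt{\log2q}$, and write $A=-\gamma B^T+\delta W'$ with $W'$ independent of $B$. Let $D$ be any of $A,B,W,W'$ or their transposes. With absolute constants, the following hold whp for all $x,y\in\Sigma$ and $2\le r\le2\sqrt N$:
$$|\langle\mathbf 1,Dx\rangle|\le Cl(q_x),\qquad|\langle y,Dx\rangle|\le C[\sqrt{q_x}\,l(q_y)+\sqrt{q_y}\,l(q_x)],\tag{12}$$
$$\max_{y'\in\Sigma,\ \|y'\|^2\le r}\langle y',Dx\rangle\ge c\sqrt{q_x}\,l(r)-C\sqrt r\,l(q_x),\tag{13}$$
$$|\langle x,W'{\rm pr}(Bx/b)\rangle|\le C(1+\sqrt{q_x}/b)\,l(q_x).\tag{14}$$

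To see this, let $\xi$ be a standard Gaussian vector. The mean of $\max\{\langle\xi,x\rangle:x\in\Sigma,\ q_x\le q\}$ is at most $Cl(q)$, because $\langle\xi,x\rangle\le t+\sqrt q\|(\xi-t)_+\|$ for every $t$. For $2\le q\le2\sqrt N$ it is at least $cl(q)$, as one sees by spreading $x$ over the largest entries.

At each dyadic scale, Chevet's inequality now gives (12) in expectation, and Gordon's min–max inequality gives (13) [20]. For (14), condition on $B$ and use the Sudakov–Fernique inequality: the map $x\mapsto x\otimes{\rm pr}(Bx/b)$ is $(1+6\sqrt q/b)$-Lipschitz on $\{q_x\le q\}$. Concentration bounds each failure probability by $N^{-2}$, and a union bound over scales applies. We include (12)–(14) in $\mathcal G$.

At an NE, (2) implies for every $y'\in\Sigma$ that
$$\langle y,Bx\rangle\ge\langle\mathbf 1,Bx\rangle+b\|y-\mathbf 1\|^2,\qquad\langle y,Bx\rangle\ge\langle y',Bx\rangle-b\|y'\|^2/4.\tag{15}$$

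**Lemma 8.** *On $\mathcal G$, all NE satisfy $q_x,q_y\le Q$ for some $Q=Q(a,b)$. If $a,b,\delta$ are small enough, $Q$ is an absolute constant.*

*Proof.* By symmetry assume $q_x\ge q_y$. By (12) and (15), $a(q_x-1)\le C\sqrt{q_x}\,l(q_x)$, which is the first claim.

For the second, use $\langle y,Bx\rangle=-\gamma\langle x,Ay\rangle+\delta\langle y,Wx\rangle$ and $\langle x,Ay\rangle\ge-Cl(q_y)$. Comparing with (13) and (15) at $r=2\sqrt{q_y}$ gives
$$c\sqrt{q_x}\,l(q_y)\le Cq_x^{1/4}l(q_x)+C(b+\delta)\sqrt{q_x}\,l(q_y).$$
This bounds $q_x$ when $b+\delta$ is small. ∎

**Lemma 9.** *There is $b_0(\gamma)$ such that, for $b\ge b_0$ and any $a>0$, the NE is unique whp.*

*Proof.* Fix a small $\rho>0$. We first show that all NE have $\|y-\mathbf 1\|<\rho$ once $b$ is large. Put $t=\sqrt{q_x}/b$, so that $\sqrt{q_y}\le1+3t$. By (12), (14) and (15),
$$\gamma\langle y,Bx\rangle=-\langle x,Ay\rangle+\delta\langle x,W'y\rangle\le C(1+t)\,l(1+t)\,l(b).$$
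If $t$ exceeds a large absolute constant, (13) and (15) with $r=t$ give $\langle y,Bx\rangle\ge cbt\,l(t)-C\sqrt t\,l(t)l(b)$. If $t$ is below that constant and $\|y-\mathbf 1\|\ge\rho$, then (15) gives $\langle y,Bx\rangle\ge b\rho^2-Cl(b)$. Both contradict the upper bound for large $b$.

If $ab\ge10$, the square of the best-response map is a contraction. We may therefore assume $a<10/b\le\rho$. Write $o_\rho$ for quantities tending to zero with $\rho$.

We have $ax=(Ay-\kappa_x)_+$, so at most $\sqrt\rho N$ entries of $Ay$ exceed $\kappa_x+\sqrt\rho$. Also $\|Ay-A\mathbf 1\|\le3\rho$, and $A\mathbf 1$ is a standard Gaussian vector. Whp, therefore, only $o_\rho N$ entries of $Ay$ lie in any interval of length $\sqrt\rho$. Thus every NE has $\phi_x=o_\rho$ and $\phi_y\ge1-\rho^2$.

Let $(h,k)$ be the difference of two NE, so that $h$ has $o_\rho N$ non-zero entries. The standard restricted isometry estimates [20] give, whp and uniformly over such vectors,
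$$\langle A^Th,Bh\rangle=(-\gamma+o_\rho)\|h\|^2,\qquad\langle\mathbf 1,Bh\rangle=o_\rho\|h\|.$$
Let $\kappa$ be the difference of the two values of $\kappa_y$, and put $v=Bh-\kappa\mathbf 1$. Then $bk_j=v_j$ on the common support of the two $y$'s, and $|bk_j-v_j|\le|v_j|$ elsewhere. The submatrix bound gives $\|bk-v\|\le o_\rho(\|h\|+|\kappa|)$. Since $\langle\mathbf 1,k\rangle=0$, it follows that $\kappa=o_\rho\|h\|$. Hence
$$b\langle h,Ak\rangle=(-\gamma+o_\rho)\|h\|^2 .$$
But (2) implies $\langle h,Ak\rangle\ge a\|h\|^2$. For small $\rho$ we conclude that $h=0$, and then $k=0$. ∎

## 5. Annealed count of equilibria with prescribed stability

A *configuration* is $\zeta=(z^x,z^y,\kappa_x,\kappa_y)$ with $x=z^x_+$ and $y=z^y_+$ in $\Sigma$. Put $\xi^x=ax-z^x_-+\kappa_x\mathbf 1$. The configuration is an NE exactly when $Ay=\xi^x$ and $Bx=\xi^y$.

Let $\mathbb P_\zeta$ denote conditioning on these two equations, and let $\varrho(\zeta)$ be the density of $(Ay,Bx)$ at $(\xi^x,\xi^y)$. For measurable $\Phi(\zeta,A,B)\ge0$, the Kac–Rice (co-area) formula [15] reads
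$$\mathbb E\sum_{\rm NE}\Phi=\int|S||T|\,\varrho(\zeta)\,\mathbb E_\zeta\big[\Phi\,|\det H(0)|\big]\,d\zeta.\tag{16}$$
Here $d\zeta$ is Lebesgue measure with delta functions enforcing $\sum x_i=\sum y_j=N$. On $\mathcal G$ all NE lie in
$$\mathcal C=\{q_x,q_y\le Q,\ \ \|\xi^x\|,\|\xi^y\|\le3\sqrt Q\},$$
and we work on this set. There $\phi_x,\phi_y\ge1/Q$, and the $\kappa$'s are bounded.

### 5.1 The Gaussian weight

Put $\pi_x=\langle x,\xi^x\rangle$ and $\pi_y=\langle y,\xi^y\rangle$. The vectors $Ay$ and $Bx$ are correlated only through these two projections. Writing $\varphi_q$ for the density of $N$ independent centred Gaussians of variance $q$, we have
$$\varrho=\frac{\varphi_{q_y}(\xi^x)\varphi_{q_x}(\xi^y)}\delta\exp\Big\{\frac N{2q_xq_y}\Big[\pi_x^2+\pi_y^2-\frac{\pi_x^2+2\gamma\pi_x\pi_y+\pi_y^2}{\delta^2}\Big]\Big\}.$$
Define $R^0$ by $\pi_x=q_yR_x^0-\gamma q_xR_y^0$ and its counterpart. Consider the line $R=R^0+e(q_x,q_y)$, $e\in\mathbb R$, whose equation is
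$$q_yR_x-q_xR_y=(\pi_x-\pi_y)/(1+\gamma).\tag{17}$$
With $h^x=\xi^x+\gamma R_yx$, completing the square gives
$$\varrho=\delta^{-1}\varphi_{q_y}(h^x)\varphi_{q_x}(h^y)\exp\{N\gamma(R_xR_y-\epsilon q_xq_ye^2)\}.\tag{18}$$

From now on $R=R(\zeta)$ is the point of this line which maximises $F(R)=F(R;a,b)$; the function is strictly concave there. Set $m_x=a+\gamma R_y$ and $\hat\chi_x=\phi_x/m_x$. Then
$$x=(h^x-\kappa_x)_+/m_x,\qquad q_y(\hat\chi_x-R_x)+q_x(\hat\chi_y-R_y)=0.\tag{19}$$
Along the line, $F$ tends uniformly to $-\infty$ as either $m$ tends to $0$ or $\infty$. So $1/C\le m_x,m_y\le C$, with an absolute constant when $a,b,\epsilon$ are small.

Let $w(\zeta)^2$ be the sum of the squared Wasserstein-2 distances from the standard Gaussian to the empirical laws of $h^x/\sqrt{q_y}$ and $h^y/\sqrt{q_x}$. Define $d\mu=\varrho\,e^{NF(R)}d\zeta$ on $\mathcal C$.

**Lemma 10.**

1. *Let $r\ge0$, $0\le\beta<1$ and $t>0$. For small $\lambda>0$, we have $\int_{w\ge r}\Upsilon_\lambda^\beta\,d\mu\le e^{-N(r^2/2-t)}$.*
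2. *If $w\to0$ along a sequence of configurations, then along a subsequence $(q,\kappa,\hat\chi)$ converges to the values of a state. The empirical laws of $x,y$ converge to those of $X,Y$, both in Wasserstein-2 distance and uniformly in their distribution functions. This remains true if also $(a,b,\epsilon)\to0$.*

*Proof.* (1) By (18),
$$d\mu\le\delta^{-1}m_x^{|S|}m_y^{|T|}\varphi_{q_y}(h^x)\varphi_{q_x}(h^y)\,d\zeta .$$
Divide the range of $(q,R)$ into cells of side $1/N$, and freeze these variables in each cell. Remove the delta functions by averaging over dilations of $z^x,z^y$ by factors in $[1,1+1/N]$. These steps cost a polynomial factor and change $w$ by $O(1/N)$. At fixed $\kappa$ we now have $m_x^{|S|}dz^x=dh^x$. It remains to bound an expectation over independent Gaussian entries of $h^x,h^y$.

As a function of the standardised entries, $w$ is $N^{-1/2}$-Lipschitz with mean $o(1)$. This settles $\beta=0$. In general, use
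$$(1+\lambda/x_i)^\beta\le(1+\sqrt\lambda)\big(1+(\lambda/x_i)^\beta1_{\{0<x_i<\sqrt\lambda\}}\big),$$
and expand the product over sets $I$ of coordinates. Each coordinate in $I$ contributes at most $C_\beta\sqrt\lambda$.

Sets with $|I|>\rho N$ contribute at most $4^N(C_\beta\sqrt\lambda)^{\rho N}$ in total. For the others, fix the coordinates in $I$, which are bounded. The conditional mean of $w$ is then at most $C\sqrt\rho$. These sets contribute at most
$$(1+C_\beta\sqrt\lambda)^{2N}e^{-N(r-C\sqrt\rho)_+^2/2}.$$
Choose first $\rho$ and then $\lambda$ small.

(2) Pass to a subsequence along which $q,R,\kappa,\pi$ converge. The laws converge by (19), since the Gaussian has no atoms. Gaussian integration by parts gives, in the limit,
$$\pi_x+\gamma q_xR_y=\langle x,h^x\rangle=q_y\hat\chi_x .$$
Subtracting the counterpart and using (17), we get $q_y(\hat\chi_x-R_x)=q_x(\hat\chi_y-R_y)$. By (19), $R=\hat\chi$. The conditions $\mathbb EX=1$ and $\mathbb EX^2=q_x$ are the remaining equations of (3). ∎

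As functions of $X$, the responses $\psi_x$ have uniformly bounded variation. So, by Lemma 1, the empirical response functions in part 2 converge uniformly in $\lambda$.

### 5.2 The determinant

Let $\Pi_x$ project onto $x^\perp$. Under $\mathbb P_\zeta$, and given $A$, the vector $Wx$ is determined, while $W\Pi_x$ keeps its original law. Thus
$$f=\det(Z-\delta\tilde W\Pi_xK),$$
where $\tilde W$ is a fresh Gaussian matrix and $Zv=v-\delta(Wx)_T\langle x,Kv\rangle/q_x$.

Suppose $\|A\|\le C$. Since $Kv\perp\mathbf 1$, we have $\|\Pi_xKv\|^2\ge\|Kv\|^2/Q$, and hence $\|v\|\le\|Zv\|+C\|\Pi_xKv\|$. So $Z^*Z+s\delta^2K^*\Pi_xK$ has spectrum in $[c\min(s,1),C(1+s)]$. It differs by bounded rank from $1+s\delta^2G_{ST}^*G_{ST}$. Lemma 6(1) therefore gives
$$\frac1N\log\mathbb E_\zeta\big[|f(\lambda)|^2\,\big|\,A\big]=\max_{s\ge0}\Big\{\frac1N\log\det(1+s\delta^2G_{ST}^*G_{ST})-s\Big\}+o(1).\tag{20}$$
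The maximiser is bounded. If $\delta^2\|G_{ST}\|_F^2/N\ge1+c$, taking $s$ small shows that the maximum is at least some $c'>0$.

**Lemma 11.** *Put $c_0=\delta^2\hat\chi_x\hat\chi_y/\gamma$ and $c_1=a\hat\chi_x+b\hat\chi_y$. Uniformly on $\mathcal C$, we have $|\det H_0(0)|\le e^{NF(R)+o(N)}$ on $\mathcal G$, and*
$$\mathbb E_\zeta\big[1_{\mathcal G}|\det H(0)|^2\big]^{1/2}\le\exp N\Big\{F(R)+\frac{(c_0-c_1)_+^2}{2c_0}+o(1)\Big\}.$$

*Proof.* We claim that for all $a',b'>0$,
$$L(a',b')\le F(R)+\hat\chi_x(a'-a)+\hat\chi_y(b'-b).\tag{21}$$
In the variables $m_x'=a'+\gamma R_y'$ and $m_y'=b'+\gamma R_x'$,
$$F(R';a',b')=\phi_x\log m_x'+\phi_y\log m_y'+(a'm_y'+b'm_x'-m_x'm_y'-a'b')/\gamma .$$
Along the hyperbola $m_x'm_y'={\rm const}$ through the critical point, this is convex in $\log m_x'$, and so is at least $L(a',b')$. The line (17) meets this hyperbola at some $R'=R+e(q_x,q_y)$. At that point, bound each logarithm by its tangent at $m_x$ or $m_y$. The terms linear in $e$ cancel by (19), and the quadratic term is non-positive. This proves (21). With (11) it gives the first assertion.

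At $\lambda=0$ we have $G_{ST}=(ab+\gamma AA^T)^{-1}A$, with $A$ restricted to $S\times T$. Put $s\delta^2=4\gamma ab\sinh^2k$, with $k\ge0$. For each eigenvalue $v$ of $AA^T$,
$$(ab+\gamma v)^2+s\delta^2v=(abe^{2k}+\gamma v)(abe^{-2k}+\gamma v).$$
By (11) and (20), the exponent we seek is therefore at most $o(1)$ plus the maximum over $k$ of
$$\tfrac12\big[L(ae^{k_1},be^{k_2})+L(ae^{-k_1},be^{-k_2})\big]-2\gamma ab\,\delta^{-2}\sinh^2k,$$
for any choice of $k_1+k_2=2k$.

Choose $a\hat\chi_x\sinh k_1=b\hat\chi_y\sinh k_2$, and put $\bar c=a\hat\chi_x\cosh k_1+b\hat\chi_y\cosh k_2$. Then $\bar c^2=c_1^2+4ab\hat\chi_x\hat\chi_y\sinh^2k$. By (21), the expression above is at most
$$F(R)+\bar c-c_1-(\bar c^2-c_1^2)/(2c_0).$$
Maximising over $\bar c\ge c_1$ completes the proof. ∎

### 5.3 Absence of outliers

Under $\mathbb P_\zeta$, Gaussian regression gives
$$A=\Pi_x\tilde A\Pi_y+\frac{\xi^x\langle y,\cdot\rangle}{q_y}+\frac{x\,\langle-\gamma\xi^y+\delta\sqrt{q_x}\,n^y,\Pi_y\,\cdot\rangle}{q_x},\tag{22}$$
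and likewise for $B$. Here $(\tilde A,\tilde B)$ is an unconditioned pair, and $n^x,n^y$ are standard Gaussian vectors independent of it. The finite-rank terms, and the restriction to $V$, could create isolated unstable eigenvalues. We now exclude these.

**Lemma 12.** *In the near-zero-sum scaling, let $p_{\rm st},p_{\rm dyn}>1$ and let $\epsilon$ be small. There are $r,c>0$ such that $\mathbb P_\zeta(\mathcal G,\ \zeta\text{ is not stable})\le e^{-cN}$ whenever $\zeta\in\mathcal C$ and $w(\zeta)\le r$.*

*Proof.* By Lemma 7 we need only consider ${\rm Re}\,\lambda\ge0$ with $|\lambda|\le\lambda_1$. By Lemma 4, $\Theta^*<1$. Let $\tilde G=(\Lambda-\tilde M)^{-1}$ be built from $(\tilde A,\tilde B)$.

Apply Lemmas 5 and 6(3) through the resolvent identity. For any $t>0$, except with probability $e^{-cN}$, the matrix $\tilde G$ is bounded and has two further properties:

* its matrix elements between $\mathbf 1_S,x,\mathbf 1_T,y$ are within $t$ of those of ${\rm diag}\,\psi$;
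* the images of these four vectors have inner product at most $t$ with $n^x$ and $n^y$.

This holds simultaneously in $\lambda$. Indeed, each entry of $\Lambda(\lambda)^{-1}$ varies appreciably only on a bounded range of $\log|\lambda|$, so these diagonals have nets of size $O(N)$.

Suppose that $H(\lambda)$ has a null vector. Write it as $(c_xx+v^x,\,c_yy+v^y)$ with $v^x\perp x$ and $v^y\perp y$. Then $\langle\mathbf 1,v^x\rangle=-c_x$. Put $\lambda_x=\lambda/\sigma_x$. On $S$ we have $\Lambda x=ax+\lambda_x\mathbf 1$ and $\xi^x=ax+\kappa_x\mathbf 1$. So (22) gives, on $S$ and for some scalar $\alpha_x$,
$$\Lambda v^x-\Pi_x\tilde Av^y=\alpha_x\mathbf 1+\frac x{q_x}\big[aq_x(c_y-c_x)+\gamma\kappa_yc_y+\delta\sqrt{q_x}\langle n^y,v^y\rangle\big].$$
In particular $(v^x,v^y)=\tilde G(\alpha_x\mathbf 1+\beta_xx,\ \alpha_y\mathbf 1+\beta_yy)$ for some $\beta_x,\beta_y$, and these four scalars are not all zero.

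Pair the displayed equation with $x$, and use the properties of $\tilde G$. Up to relative errors tending to zero with $t$ and $r$, the scalars solve
$$\begin{gathered}v=\psi_x(\alpha_x+\beta_xX),\qquad\mathbb E[Xv]=0,\qquad\mathbb Ev=-c_x,\\-\lambda_xc_x=\alpha_x+aq_x(c_y-c_x)+\gamma\kappa_yc_y,\end{gathered}\tag{23}$$
and its counterpart, with coefficients taken from the state. By compactness in $\lambda$, it suffices to show that (23) has only the zero solution. The constants below are uniform in $\lambda$ and in small $\epsilon$. Recall that $a,b\asymp\epsilon$ and $\kappa_x,\kappa_y=O(\epsilon)$.

With $m=a+\gamma\chi_y(\lambda)$, we have $(m+\lambda_x/X)v=\alpha_x+\beta_xX$ on $\{X>0\}$. Multiplying by $\bar v$ and averaging gives
$$\lambda_x\big(\mathbb E[|v|^2/X]-|c_x|^2\big)+m\,\mathbb E|v|^2+aq_x|c_x|^2=(aq_x+\gamma\kappa_y)\bar c_xc_y .$$
The first bracket is non-negative by Cauchy–Schwarz. Taking real parts gives $|c_x|\le C|c_y|$, and symmetrically $|c_y|\le C|c_x|$.

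Multiplying instead by $X$ gives $-\lambda_xc_x=\alpha_x+\beta_xq_x$. Hence $|\beta_x|\le C\epsilon|c_x|$.

Finally, put $I_n=\mathbb E[X^n\psi_x]=m^{-1}\mathbb E[X^{n+1}/(X+\lambda_x/m)]$. The last expectation is the Stieltjes transform of a Lipschitz, rapidly decreasing density which is positive on $(0,\infty)$. It is continuous and non-zero on the slit plane, including both sides of the cut, and its modulus is of order $(1+|\lambda_x/m|)^{-1}$. Thus $I_0=\chi_x$, $I_1$ and $I_2$ have comparable moduli. Solving (23) for $c_x$ gives
$$|c_x|=|\beta_x|\,|I_0I_2/I_1-I_1|\le C\epsilon|\chi_x(\lambda)|\,|c_x| .$$
Since $|\chi_x\chi_y|\le\sqrt\Theta<1$, one of $c_x,c_y$ vanishes for small $\epsilon$. Then both do, and so do the $\beta$'s and $\alpha$'s. ∎

## 6. Results

**Theorem 1.** *Let $-1<\Gamma<0$ and $u_x,u_y,\sigma_x,\sigma_y>0$.*

*(a) If every state has $\Theta^*>1$, the model is extensively unstable.*

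*(b) If some state has $\Theta(0)>1$, then $\mathbb E\mathcal N\ge e^{cN}$ for some $c>0$ and all large $N$.*

*In particular, both conclusions hold for $\sigma_x=\sigma_y=1$ and $0<u_x=u_y<(1+\Gamma)/(2\sqrt2)$.*

*Proof.* (a) By Lemma 2(1), Lemma 10(2) and (10), there are $r,c>0$ and a finite set $\mathcal K_0$ in the open half-plane with the following property. For each $\zeta\in\mathcal C$ with $w\le r$, some $\lambda_\zeta\in\mathcal K_0$ has $\delta^2\|G_{ST}\|_F^2/N\ge1+c$ on $\mathcal G$. By (20) and Lemma 6(2), there are $t_0,c_2>0$ such that
$$\mathbb P_\zeta\big(\mathcal G,\ |f(\lambda_\zeta)|\le e^{t_0N}\big)\le e^{-c_2N}.$$
We may assume $c_2\le r^2/2$.

Let $C$ be as in Lemma 7. Choose $\beta<1$ and $t\le t_0$ with $t+C(1-\beta)\le c_2/4$. Choose $\lambda>0$ so small that Lemma 10(1) holds for $\Upsilon_{C\lambda}$ with error $c_2/4$, both at $r$ and at $0$. Finally take $\vartheta$ from Lemma 7 with $\mathcal K=\mathcal K_0\cup\{\lambda\}$.

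On $\mathcal G$, an NE with at most $\vartheta N$ unstable eigenvalues satisfies
$$|f(0)|\le\min(e^{CN},e^{tN}\Upsilon_{C\lambda})\le e^{c_2N/4}\,\Upsilon_{C\lambda}^\beta .$$
If it has $w\le r$, it also satisfies $|f(\lambda_\zeta)|\le e^{t_0N}$. By (16) and Lemma 11, the expected number of such NE on $\mathcal G$ is at most
$$e^{c_2N/4+o(N)}\Big[e^{-c_2N}\int\Upsilon_{C\lambda}^\beta\,d\mu+\int_{w\ge r}\Upsilon_{C\lambda}^\beta\,d\mu\Big]\le e^{-c_2N/2+o(N)}.$$

(b) Use the values $m,\chi,q$ of the given state. The map $\zeta\mapsto(h^x,h^y)$, with $h^x=m_xx-z^x_-+\kappa_x\mathbf 1$, is a bijection onto $\mathbb R^{2N}$, and
$$|S||T|\,d\zeta=m_x^{1-|S|}m_y^{1-|T|}\,dh^xdh^y .$$
Draw $h^x,h^y$ from $\varphi_{q_y}\varphi_{q_x}$. By the law of large numbers, the order parameters of $\zeta$ converge to those of the state, and $R^0\to\chi$. On this typical set, (18) shows that the integrand of (16), relative to the Gaussian law, is
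$$e^{-NF(\chi)+o(N)}\,\mathbb E_\zeta|\det H(0)| .$$

By (22), with $\mathbb P_\zeta$-probability tending to one, $A$ is a bounded finite-rank perturbation of an unconditioned matrix. So (10) and (11) still apply. They give $|\det H_0(0)|=e^{NF(\chi)+o(N)}$. With (20) and Lemma 6(2), they also give $|f(0)|\ge e^{cN}$ with probability tending to one. This proves (b).

The last assertion follows from Lemma 2(4). ∎

**Theorem 2.** *For every $-1<\Gamma<0$ there is $u_0(\Gamma)$ with the following property. Fix $u_x,\sigma_y>0$ and $u_y\ge u_0\sigma_y$. For every $\sigma_x>0$, the NE is unique whp, and every state satisfies the zero-frequency stability condition $\Theta(0)<1$. Nevertheless, for all sufficiently large $\sigma_x$ the model is extensively unstable.*

*Proof.* The first statement follows from Lemma 9 and Lemma 2(2). The second follows from Lemma 3 and Theorem 1(a). ∎

**Theorem 3.** *Fix $\sigma_x,\sigma_y,\hat u_x,\hat u_y>0$. Let $u_x=(1+\Gamma)\hat u_x$ and $u_y=(1+\Gamma)\hat u_y$, and define $p_{\rm st},p_{\rm dyn}$ by (7). There is $\epsilon_0>0$, depending on the four fixed numbers, such that the following hold for each $\Gamma\in(-1,-1+\epsilon_0)$.*

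*(a) If $p_{\rm st}>1$, the NE is unique whp, and its empirical laws converge in probability to those predicted by (3). If $p_{\rm st}<1$, then $\mathbb E\mathcal N\ge e^{cN}$ for some $c>0$ and all large $N$.*

*(b) If $\min(p_{\rm st},p_{\rm dyn})>1$, the unique NE is stable whp. If $\min(p_{\rm st},p_{\rm dyn})<1$, the model is extensively unstable.*

*Proof.* The second halves of (a) and (b) follow from Lemma 4 and Theorem 1.

Assume $p_{\rm st}>1$. By Lemma 8, the set $\mathcal C$ can be defined with an absolute $Q$. Hence $c_0\le C\epsilon$ in Lemma 11, with $C$ absolute. By Lemma 10(2) and Lemma 2(3), $\hat\chi_x,\hat\chi_y\to1/\sqrt2$ as $w$ and $\epsilon$ tend to zero. In that limit $c_1/c_0\to p_{\rm st}>1$.

There is therefore $r_0>0$, independent of small $\epsilon$, such that the excess $(c_0-c_1)_+^2/(2c_0)$ vanishes when $w\le r_0$. Everywhere else it is at most $C\epsilon$, which we make smaller than $r_0^2/4$. Formula (16), Lemma 10(1) and Lemma 11 now show that, for each $r>0$, the expected number of NE on $\mathcal G$ with $w\ge r$ is exponentially small. This gives the convergence of the empirical laws.

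Suppose also that $p_{\rm dyn}>1$, and take $r\le r_0$ from Lemma 12. By Cauchy–Schwarz in (16), the expected number of NE on $\mathcal G$ which have $w\le r$ and are not stable is at most $e^{-cN/2+o(N)}$. So whp all NE are stable.

A stable NE has $\det H(0)>0$, and hence index $+1$ as a fixed point of the best-response map. The indices sum to one, so there is exactly one NE.

It remains to prove uniqueness when $p_{\rm dyn}\le1$. The set of NE depends on the stakes and pressures only through $a$ and $b$. Replace both stakes by $1$, adjusting the pressures to keep $a,b$ fixed. In the new model $p_{\rm dyn}=p_{\rm st}>1$, and the case just proved applies. ∎

For $u_x=u_y=u$ we have $p_{\rm st}=u/u_{\rm st}$ and $p_{\rm dyn}=u/u_{\rm dyn}$. The harmonic mean is smaller than the geometric mean whenever $\sigma_x\ne\sigma_y$. In the limit of Theorem 3, any difference in stakes therefore produces three phases.

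| Pressure | Number of NE | Replicator dynamics (whp) |
|---|---|---|
| $u>u_{\rm dyn}$ | one, whp | the NE is stable |
| $u_{\rm st}<u<u_{\rm dyn}$ | one, whp | the NE is unstable; almost no trajectory converges |
| $0<u<u_{\rm st}$ | exponentially many on average | all NE are unstable; almost no trajectory converges |

## 7. Summary and concluding remarks

For every $-1<\Gamma<0$, two-population replicator dynamics can fail to converge in a random game with only one equilibrium. Near the zero-sum point, the static and dynamical boundaries are $p_{\rm st}=1$ and $\min(p_{\rm st},p_{\rm dyn})=1$. At equal stakes they coincide to leading order, as predicted in [2].

Lemma 4 identifies the mechanism. At zero frequency, the ratio of the two populations' responses is fixed by the difference in their numbers of surviving strategies. At frequencies large compared with $1+\Gamma$, but still small, it is fixed by the stakes instead. The count of equilibria probes only the first regime, whereas stability depends on both.

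We have not proved that the exponential count in the third phase is typical, or that the stable equilibrium attracts all interior trajectories. The exact boundaries away from $\Gamma=-1$ also remain open. It would be natural to test the zero-frequency criteria for consumer–resource models [9,10] in the same way when consumers and resources evolve at different speeds.
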